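# How slow must the target be? Sharp lag bounds for coupled $Q$-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled $Q$-learning (CQL) converges when the feature vectors have Euclidean norm at most 1, but this normalization biases its limit. Its authors asked for a non-Euclidean bound adapted to the sampling distribution. We give an $L^1$ bound of this kind and determine, up to absolute constants, its worst-case cost in time-scale separation.

Suppose that the samples are i.i.d., the discount is $\gamma\ge0.9$, and the Euclidean norm of the features may reach $B\ge\max\{18,4(1-\gamma)^{-1/4}\}$. The largest constant step-size ratio at which CQL converges on every such problem is of order $(1-\gamma)^{3/2}/B^2$. If the target mixes $k$ vectors updated at different rates, the least lag that guarantees convergence is of order
$$B^2(1-\gamma)^{-3^k/(3^k-1)},$$
uniformly in $k$. Every time-invariant averaging rule needs a lag of order at least $B^2/(1-\gamma)$ to keep its mean dynamics stable on all these problems.

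## 1 Introduction

We study how slowly the target network of coupled $Q$-learning has to move. The algorithm is due to Carvalho, Melo and Santos [5]. It fits a main parameter vector to bootstrapped values, while a target vector tracks a transformed copy of the main one. Their convergence theorem assumes that the ratio of the two step sizes tends to zero and that $\|\phi(x,a)\|_2\le1$.

The Euclidean bound is expensive. For $K$ features with covariance $\sigma I$ and rewards bounded by $\rho$, the error bound of [5] contains the term
$$\xi_\sigma=\frac{1-\sigma}{\sigma}\,\frac{\gamma\rho}{(1-\gamma)^2}.$$
Taking the trace of the covariance gives $\sigma\le1/K$, so this term is large even for tabular features. The paper ends by asking for a bound in a non-Euclidean norm that depends on the sampling distribution.

Later variants control divergence through regularization [16], truncation [8] or lookahead [6]. Other work examines the target update itself, in policy evaluation [10, 13] and in tabular control [15]. The filter view of target updates, in which their lag is a design parameter, appears in [18].

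Two results are closest to our question. Lee [12] proves that a spectral condition on projected value iteration makes soft targets stable for all sufficiently small gains. Chandak, Haque and Bambos [7] give finite-time bounds for two time-scale contractions in arbitrary norms. These are sufficient conditions. We know of no earlier lower bound on the separation that CQL needs.

We replace the Euclidean bound by $\sup_z\mathbb E_{z'\sim\mu}|\phi(z)^T\phi(z')|\le1$, where $z$ ranges over state-action pairs and the samples are i.i.d. from $\mu$. The Euclidean norm may then be any number $B$. For $\gamma\ge0.9$ and $B\ge\max\{18,4(1-\gamma)^{-1/4}\}$, we prove the following worst-case results.

- The critical constant step-size ratio of CQL is $\Theta((1-\gamma)^{3/2}/B^2)$. Above it, the iterates can be unbounded with probability 1 (w.p.1), even with one action and zero rewards.
- With $k$ target vectors, the least sufficient lag is $\Theta(B^2(1-\gamma)^{-3^k/(3^k-1)})$. The exponents for $k=1,2,3$ are $3/2$, $9/8$ and $27/26$.
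- The limiting exponent 1 cannot be improved by any time-invariant average of the past transformed parameters.

The upper bounds hold for control problems with any finite number of actions.

Several ingredients are borrowed. Sup-norm non-expansion as a source of stability goes back to Gordon [11]. Averages of several targets [1] and mixtures of averaging rates [14] have been used before. Lemma 4 adapts the distance recursion for Krasnosel'skii–Mann iterations [2, 9, 4], which we solve for mixtures by a sine transform. Our counterexample tunes a feedback loop to one frequency, as in the converse to the small-gain theorem [17].

**Notation:** We write $z=(x,a)$, $\delta=1-\gamma$ and $\mathrm i=\sqrt{-1}$. The expectation under the sampling distribution is $\mathbb E_\mu$.

## 2 Background

We consider a Markov decision problem (MDP) with countably many states, finitely many actions, bounded rewards and discount $\gamma\in(0,1)$. Its Bellman operator
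$$(\mathsf HQ)(z)=\mathbb E\big[r+\gamma\max_{a'}Q(x',a')\mid z\big]$$
is a $\gamma$-contraction in the sup norm, with fixed point $Q^*$.

Given bounded features $\phi(z)\in\mathbb R^K$, let $Q_w=\phi^Tw$ and $\Sigma=\mathbb E_\mu[\phi\phi^T]$. When $\Sigma$ is non-singular, both
$$\|w\|_\Phi=\sup_z|Q_w(z)|\qquad\text{and}\qquad\|w\|_\mu=\mathbb E_\mu|Q_w|$$
are norms on $\mathbb R^K$. The target of CQL seeks a fixed point $u^*$ of
$$\mathsf Tu=\mathbb E_\mu[\phi\,\mathsf HQ_u],$$
and the main vector seeks $v^*=\Sigma^{-1}u^*$.

### 2.1 A bound adapted to the sampling distribution

Let $\mathsf Gf=\phi^T\mathbb E_\mu[\phi f]$ be the un-normalized projection of [5]. Its operator norm for the sup norm is $\sup_z\|\phi(z)\|_\mu$. We will assume that this number is at most 1, which is implied by the Euclidean bound.

Under this assumption $\mathsf T$ is a $\gamma$-contraction in $\|\cdot\|_\Phi$. Since $Q_{u^*}=\mathsf{GH}Q_{u^*}$, the triangle inequality gives
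$$\|Q^*-Q_{u^*}\|_\infty\le\frac1{1-\gamma}\|Q^*-\mathsf GQ^*\|_\infty.\tag{1}$$

For example, partition the state-action pairs into finitely many cells $C$ of positive mass, and use the features $\mathbf 1_C/\sqrt{\mu(C)}$. Then $\|\phi(z)\|_\mu=1$, $\Sigma=I$ and $v^*=u^*$. In this case (1) is the bound of [5] without $\xi_\sigma$, and tabular features give $Q^*$ exactly.

## 3 Coupled $Q$-learning with several target vectors

A *rule with $k$ vectors* consists of distinct rates $\eta_1,\dots,\eta_k>0$ and weights $p_1,\dots,p_k>0$ that sum to 1. Writing $u_t=\sum_jp_ju_t^j$, the algorithm is
$$u^j_{t+1}=u^j_t+\eta_j\beta_t\big(\phi(z_t)Q_{v_t}(z_t)-u^j_t\big),\tag{2a}$$
$$v_{t+1}=v_t+\beta_t\phi(z_t)\big(r_t+\gamma\max_{a'}Q_{u_t}(x_t',a')-Q_{v_t}(z_t)\big).\tag{2b}$$
For $k=1$ this is CQL with target step size $\alpha_t=\eta\beta_t$.

In the variable $w=\Sigma v$, the associated ordinary differential equation (o.d.e.) is
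$$\dot u^j=\eta_j(w-u^j),\qquad\dot w=\Sigma(\mathsf Tu-w).\tag{3}$$
The target therefore averages the past of $w$ against the probability measure $\nu(d\tau)=\sum_jp_j\eta_je^{-\eta_j\tau}d\tau$, which we identify with the rule. More generally, any probability measure $\nu$ on $[0,\infty)$ defines the *mean dynamics*
$$u(t)=\int w(t-\tau)\,\nu(d\tau),\qquad\dot w=\Sigma(\mathsf Tu-w).\tag{4}$$
This includes delays, moving windows and cascades of averages. We put
$$\hat\nu(s)=\int e^{-s\tau}\nu(d\tau),\qquad\operatorname{lag}(\nu)=\int\tau\,\nu(d\tau).$$
A rule with $k$ vectors has lag $\sum_jp_j/\eta_j$.

The lag slows learning even on the easiest problem. Take one state, one action, $\phi=1$ and zero reward, and start all parameters at 1. Integrating (3) shows that the accumulated error $\int_0^\infty v(t)\,dt$ equals $(1+\gamma\operatorname{lag}(\nu))/\delta$.

### 3.1 Convergence analysis

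We use three assumptions.

**(I)** The tuples $(z_t,r_t,x_t')$ are i.i.d., with $z_t\sim\mu$ and $(r_t,x'_t)$ drawn from the MDP at $z_t$.

**(II)** $\Sigma$ is non-singular, and $\|\phi(z)\|_\mu\le1$ and $\|\phi(z)\|_2\le B$ for every $z$.

**(III)** $\beta_t\in(0,1]$, $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.

For given $\gamma$ and $B$, a *problem* is an MDP together with $\mu$ and $\phi$ satisfying (I) and (II). The number of features is unrestricted.

For a rule with $k$ vectors, define
$$g(\omega)=\operatorname{Re}\hat\nu(\mathrm i\omega)=\sum_j\frac{p_j\eta_j^2}{\eta_j^2+\omega^2},\qquad W=\frac g{1-\gamma g},\qquad J(\nu)=\gamma\int_0^\infty\frac{W(\omega)}{\sqrt\omega}\,d\omega.$$

**Theorem 1.** *Assume (I)–(III) and $BJ(\nu)\le3/4$. From every initialization, the iterates (2) satisfy $u^j_t\to u^*$ for all $j$, and $v_t\to v^*$, w.p.1.*

The two bounds in (II) play different roles.

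The bound on $\|\phi(z)\|_\mu$ cannot in general be raised beyond $1/\gamma$, however slow the target is. Suppose there is one action, $\gamma\|\phi(z_0)\|_\mu>1$, and $-\phi(z_0)$ is also a feature vector. Let $\chi(z)\in\{\pm1\}$ be the sign of $\phi(z)^T\phi(z_0)$. Send each $z$, with zero reward, to a state with feature vector $\chi(z)\phi(z_0)$. Then $\mathsf Tu=\gamma Q_u(z_0)c$, where $c=\mathbb E_\mu[\chi\phi]$. The function
$$s\mapsto\gamma\hat\nu(s)\,\phi(z_0)^T\Sigma(sI+\Sigma)^{-1}c$$
exceeds 1 at zero and vanishes at infinity, so it equals 1 at some $s>0$. For that $s$, $w(t)=e^{st}\Sigma(sI+\Sigma)^{-1}c$ is a growing solution of (4).

The number $B$ governs the separation of time scales. None is needed when $B\le1$, because $\mathsf T$ is then a Euclidean $\gamma$-contraction [5]. Indeed, with $u^*$ moved to the origin, the function $\sum_j(p_j/\eta_j)\|u^j\|_2^2+w^T\Sigma^{-1}w$ has derivative at most $-\delta(\sum_jp_j\|u^j\|_2^2+\|w\|_2^2)$ along (3).

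#### 3.1.1 Proof of Theorem 1

*Proof.* We bound the tracking error $\mathsf Tu-w$ by the increments of $u$, and the increments by the tracking error.

**Step 1: a smoothing estimate.** Let $\Delta=\mathsf HQ_u-\mathsf HQ_{u'}$, so that $\mathsf Tu-\mathsf Tu'=\mathbb E_\mu[\phi\Delta]$. The coordinates of $\Sigma^{-1/2}\phi$ are orthonormal in $L^2(\mu)$. By Bessel's inequality,
$$\|\Sigma^{-1/2}(\mathsf Tu-\mathsf Tu')\|_2\le\|\Delta\|_\infty\le\gamma\|u-u'\|_\Phi.$$
We also have $\|\cdot\|_\Phi\le B\|\cdot\|_2$, and $\lambda^{3/2}e^{-\lambda\tau}\le(3/(2e\tau))^{3/2}$ for all $\lambda,\tau>0$. Hence
$$\|\Sigma e^{-\Sigma\tau}(\mathsf Tu-\mathsf Tu')\|_\Phi\le\gamma B\Big(\frac3{2e\tau}\Big)^{3/2}\|u-u'\|_\Phi.\tag{5}$$
This estimate does not depend on the conditioning of $\Sigma$.

**Step 2: the gain of the loop.** Let $w$ be bounded and measurable on $(-\infty,t_0]$, and let $u$ be its average as in (4). Put $M=\sup_{t\le t_0}\|\mathsf Tu(t)-w(t)\|_\Phi$. Lemma 4, proved in Appendix B, gives for $t\le t_0$ and $\tau\ge0$
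$$\|u(t)-u(t-\tau)\|_\Phi\le Mf(\tau),\qquad f(\tau)=\frac4\pi\int_0^\infty\frac{\sin\omega\tau}{\omega}\,W(\omega)\,d\omega.\tag{6}$$
Combine (5) and (6) with the identity $\int_0^\infty\tau^{-3/2}\sin(\omega\tau)\,d\tau=\sqrt{2\pi\omega}$. The double integral converges absolutely, since $W$ is bounded and $O(\omega^{-2})$. We obtain
$$\Big\|\int_0^\infty\Sigma e^{-\Sigma\tau}\big[\mathsf Tu(t)-\mathsf Tu(t-\tau)\big]d\tau\Big\|_\Phi\le\Big(\frac3{2e}\Big)^{3/2}\frac{4\sqrt{2\pi}}\pi\,BJ(\nu)M\le0.99M,\tag{7}$$
because the numerical factor is below $1.31$.

**Step 3: stability of the o.d.e.** Move $u^*$ to the origin, so that $\mathsf T0=0$. Take a solution of (3) whose initial condition has norm $R$. Below, $C$ denotes constants that do not depend on the initial condition or on time.

The rates are distinct, so the Gram matrix $(1/(\eta_j+\eta_l))_{j,l}$ of the functions $e^{-\eta_j\tau}$ is invertible. We can therefore extend $w$ to negative times by $w(-\tau)=\sum_lc_le^{-\eta_l\tau}$, with $\|c_l\|_\Phi\le CR$, in such a way that
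$$u^j(t)=\int_0^\infty\eta_je^{-\eta_j\tau}w(t-\tau)\,d\tau\tag{8}$$
holds at $t=0$. It then holds for all $t\ge0$, and we use it to define $u^j$ for $t<0$.

At negative times the tracking error has norm at most $CR$. For $t\ge0$, variation of constants gives
$$\mathsf Tu(t)-w(t)=e^{-\Sigma t}c+\int_0^\infty\Sigma e^{-\Sigma\tau}\big[\mathsf Tu(t)-\mathsf Tu(t-\tau)\big]d\tau,\tag{9}$$
where $c=\int_0^\infty\Sigma e^{-\Sigma\tau}\mathsf Tu(-\tau)\,d\tau-w(0)$. By (7), $M\le CR+0.99M$ for every $t_0$. Contraction and (8) also give
$$\sup_{t\le t_0}\|w(t)\|_\Phi\le\gamma\sup_{t\le t_0}\|w(t)\|_\Phi+M.\tag{10}$$
Thus $w$ and all $u^j$ remain within a constant multiple of $R$. Solutions are bounded, and the origin is Lyapunov stable.

Every limit point of a bounded solution lies on a solution that is defined and bounded on all of $\mathbb R$. Such a solution satisfies (8), and satisfies (9) with $c=0$ at all times. Then (7) forces $M=0$, and (10) forces $w\equiv0$, hence $u^j\equiv0$. The origin is therefore globally asymptotically stable.

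**Step 4: the stochastic iterates.** The features and rewards are bounded. Hence the mean field of (2) is Lipschitz, and its martingale noise satisfies the moment condition in Appendix A. The scaling limit of the mean field is the mean field of the same problem with zero rewards. Step 3 applies to both problems, so the theorem in Appendix A gives convergence w.p.1. $\square$

### 3.2 Divergence analysis

The lower bounds require a long enough horizon and enough room in the Euclidean norm.

**(IV)** $\gamma\ge0.9$ and $B\ge\max\{18,4\delta^{-1/4}\}$.

For $0.9\le\gamma\le0.997$, this only asks that $B\ge18$.

**Theorem 2.** *Assume (IV). Let $\varepsilon\in[\delta,1/10]$ and $\omega=(30\varepsilon/B)^2$. Let $\nu$ be a probability measure on $[0,\infty)$ with*
$$|\hat\nu(\mathrm i\omega)|\ge1-\varepsilon/2.$$
*Then there is a problem with finitely many states, one action and zero rewards on which (4) has an exponentially growing solution.*

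*If $\nu$ is a rule with $k$ vectors, the problem can be chosen so that $\mu$ has full support and the following holds. For all step sizes satisfying (III) with $\sup_t\beta_t$ small enough, and for Lebesgue-almost every initialization, the iterates (2) are unbounded w.p.1.*

The example has two parts. A ring of states passes an oscillation along with almost no loss. Four further features form a second path, which does not transmit constant inputs and uses very little of the budget in (II). At frequency $\omega$, however, that path has gain of order $B\sqrt\omega$. The rule must attenuate this frequency by a comparable amount.

#### 3.2.1 Proof of Theorem 2

*Proof.* Set
$$b=B/\sqrt2,\qquad\ell=1-\varepsilon/2,\qquad n=\lceil\pi/\sqrt\varepsilon\rceil.$$
By (IV), $\sqrt\omega\le1/6$. Also $n\le3.5/\sqrt\varepsilon$, so $n/b^2\le7/16$. Let $U$ be the set of $n$-th roots of unity. Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle y,y'\rangle=\operatorname{Re}(\bar yy')$.

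**Features.** The feature space is $\mathbb R^U\times\mathbb C\times\mathbb C$, of real dimension $n+4$. In the table, $\theta$ ranges over $U$, $c$ ranges over $\{1,\mathrm i\}$, and $\mathbf e_\theta$ is a coordinate vector.

| State | $\phi$ | $\mu$ | $\lVert\phi\rVert_\mu$ |
|---|---|---|---|
| $\mathrm{ring}(\theta)$ | $(b\mathbf e_\theta,\ 0,\ 0)$ | $1/b^2$ | $1$ |
| $\mathrm{in}(c)$ | $(0,\ 2\sqrt\omega\,c,\ 0)$ | $1/4$ | $31\omega/30$ |
| $\mathrm{mix}(c)$ | $(0,\ 60\sqrt\omega\,c,\ 60\sqrt\omega\,c)$ | $1/3600$ | $32\omega$ |
| $\mathrm{out}(\theta)$ | $(\ell b\mathbf e_\theta,\ 0,\ b\theta)$ | $0$ | at most $\ell+B\sqrt\omega/60=1$ |
| $\mathrm{null}$ | $0$ | the remainder | $0$ |

The remaining mass is positive, since $7/16+1/2+1/1800<1$. The entry for $\mathrm{out}(\theta)$ uses $|\operatorname{Re}\theta|+|\operatorname{Im}\theta|\le\sqrt2$. Because $\omega\le1/36$, the last column is at most 1 and every Euclidean norm is at most $B$.

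The matrix $\Sigma$ is block diagonal. It is the identity on $\mathbb R^U$ and acts on $\mathbb C^2$ as
$$\omega\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$
Thus (II) holds.

**Transitions.** Say that a state *aims at* $y\in\mathbb C$ if its successor is $\mathrm{out}(\theta)$ for a random $\theta$ with mean $y$. This is possible whenever $|y|\le\ell$, since the convex hull of $U$ contains the disc of radius $\cos(\pi/n)\ge\ell$.

Take $\zeta_0,\zeta_1\in\mathbb C$ of modulus at most $\ell$, to be chosen below. Let $\mathrm{ring}(\theta)$ aim at $\bar\zeta_0\theta$, let $\mathrm{in}(c)$ aim at $\bar\zeta_1c$, and let all other states aim at 0. All rewards are zero.

**A growing solution.** Identify $(y_0,y_1,y_2)\in\mathbb C^3$ with the parameter
$$y=\big((\langle\theta,y_0\rangle/b)_{\theta\in U},\ y_1,\ y_2\big),$$
and put $q(y)=\ell y_0+by_2$. Then $Q_y(\mathrm{out}(\theta))=\langle\theta,q(y)\rangle$. Consequently $\mathsf HQ_y$ equals $\langle\theta,\gamma\zeta_0q(y)\rangle$ at $\mathrm{ring}(\theta)$, equals $\langle c,\gamma\zeta_1q(y)\rangle$ at $\mathrm{in}(c)$, and vanishes elsewhere. Therefore
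$$\mathsf Ty=q(y)\,h,\qquad h=\gamma\big(\zeta_0,\ \tfrac12\sqrt\omega\,\zeta_1,\ 0\big).$$
Both $\mathsf T$ and $\Sigma$ preserve this copy of $\mathbb C^3$ and are complex linear on it.

For $\operatorname{Re}s>0$, let $w(t)=e^{st}\Sigma(sI+\Sigma)^{-1}h$. Its average is $u(t)=\hat\nu(s)w(t)$. This pair solves (4) provided that $q(u(0))=1$, that is,
$$\gamma\hat\nu(s)\left[\frac{\ell}{1+s}\,\zeta_0+\frac{b\sqrt\omega}2\,\frac{\omega s}{s^2+3\omega s+\omega^2}\,\zeta_1\right]=1.\tag{11}$$

As $\zeta_0$ and $\zeta_1$ vary, the left side fills a disc centered at zero. Its radius is continuous on $\operatorname{Re}s\ge0$. At $s=\mathrm i\omega$ the radius is
$$\gamma\,|\hat\nu(\mathrm i\omega)|\,\ell\left[\frac\ell{\sqrt{1+\omega^2}}+\frac{b\sqrt\omega}6\right].$$
Here $b\sqrt\omega/6>3.53\varepsilon$ and $\omega^2/2<0.01\varepsilon$, so the bracket exceeds $1+3\varepsilon$. The factor in front is at least $(1-\varepsilon)(1-\varepsilon/2)^2\ge1-2\varepsilon$. The radius is thus at least $1+\varepsilon-6\varepsilon^2>1$.

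By continuity, the radius exceeds 1 at some $s$ with positive real part. Choose $\zeta_0,\zeta_1$ satisfying (11) at this $s$. This proves the first assertion.

**The stochastic iterates.** For a rule with $k$ vectors, (2) is now a linear recursion driven by bounded i.i.d. matrices. The solution above, with $u^j=\eta_jw/(s+\eta_j)$, solves (3). Hence the mean matrix has an eigenvalue with positive real part.

Mix $\mu$ with a small amount of the uniform distribution, and multiply the features by a factor slightly below 1 to restore (II). The mean matrix changes continuously, so it retains such an eigenvalue. Lemma 5 in Appendix C gives the second assertion. $\square$

## 4 The least lag

Fix $\gamma$ and $B$. Call a rule *safe* if (2) converges w.p.1 on every problem, from every initialization, for all step sizes satisfying (III). Let $L_k$ be the infimum of the lags of safe rules with at most $k$ vectors.

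**Theorem 3.** *Assume (IV).*

*(a) CQL with $\alpha_t=\eta\beta_t$ is safe if $\eta\le\delta^{3/2}/(9B^2)$, and is unsafe if $\eta\ge900\,\delta^{3/2}/B^2$.*

*(b) For every $k\ge1$,*
$$\frac1{6000}\,B^2\delta^{-3^k/(3^k-1)}\ \le\ L_k\ \le\ 3600\,B^2\delta^{-3^k/(3^k-1)}.$$

*(c) For every probability measure $\nu$ on $[0,\infty)$ with $\operatorname{lag}(\nu)\le B^2/(1800\delta)$, there is a problem on which (4) has an exponentially growing solution.*

We have not optimized the constants. The single target vector of CQL needs a lag that exceeds the optimal order by a factor of order $\delta^{-1/2}$. A second vector reduces this factor to $\delta^{-1/8}$. To come within a fixed, sufficiently large constant of $B^2/\delta$, it is necessary and sufficient to use $\log_3\log(1/\delta)+O(1)$ vectors.

The exponent $3/2$ depends on Lemma 4. The direct estimate $\|u(t)-u(t-\tau)\|_\Phi\le2(1-e^{-\eta\tau})M/\delta$ would establish safety only for $\eta=O(\delta^2/B^2)$.

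### 4.1 Proof of the lower bounds

For (a) and (c), apply Theorem 2 with $\varepsilon=\delta$, so that $\omega=900\delta^2/B^2$. In (a),
$$|\hat\nu(\mathrm i\omega)|=(1+\omega^2/\eta^2)^{-1/2}\ge(1+\delta)^{-1/2}\ge1-\delta/2.$$
In (c), $|\hat\nu(\mathrm i\omega)|\ge1-\omega\operatorname{lag}(\nu)\ge1-\delta/2$.

For (b), take a safe rule with at most $k$ vectors and put $D=1800\operatorname{lag}(\nu)/B^2$. Let $\varepsilon\in[\delta,1/10]$ and $\omega=(30\varepsilon/B)^2$, so that $\omega\operatorname{lag}(\nu)=D\varepsilon^2/2$. By Theorem 2,
$$\frac\varepsilon2<1-|\hat\nu(\mathrm i\omega)|\le1-g(\omega)=\omega\sum_j\frac{p_j}{\eta_j}\,\frac{\omega\eta_j}{\eta_j^2+\omega^2}\le\frac{D\varepsilon^2}2\max_j\min\Big\{\frac\omega{\eta_j},\frac{\eta_j}\omega\Big\}.$$

Write $y=D\varepsilon$ and $\kappa=(30/(BD))^2$, so that $\omega=\kappa y^2$. The inequality says that $y>1$ and that some rate lies in
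$$(\omega/y,\ \omega y)=(\kappa y,\ \kappa y^3).$$
This holds for every $y\in[y_0,\,y_0/(10\delta)]$, where $y_0=D\delta$.

The values $y=y_0,y_0^3,\dots,y_0^{3^k}$ give $k+1$ disjoint intervals, which cannot all contain a rate. Hence $y_0^{3^k}>y_0/(10\delta)$, and
$$\operatorname{lag}(\nu)=\frac{B^2y_0}{1800\,\delta}>\frac{B^2}{1800\,\delta}\,(10\delta)^{-1/(3^k-1)}.$$
The lower bound follows from $1800\sqrt{10}<6000$. $\square$

### 4.2 Proof of the upper bounds

We check the condition of Theorem 1, using
$$\int_0^\infty\frac{\omega^{-1/2}\,d\omega}{p+p'\omega^2/\eta^2}=\frac\pi{\sqrt2}\,\eta^{1/2}p^{-3/4}(p')^{-1/4}.\tag{12}$$
In (a), $W(\omega)=1/(\delta+\omega^2/\eta^2)$. Thus $BJ(\nu)\le\pi/(3\sqrt2)<3/4$.

For (b), put
$$\Lambda=\delta^{-1/(3^k-1)},\qquad a_j=\delta\,4^j\Lambda^{3^j-1}.$$
Then $a_0=\delta$, $a_k=4^k$ and $a_j\ge4a_{j-1}$. Let $m\in\{1,\dots,k\}$ be the first index with $a_m>1/4$.

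Use the weights $p_j=a_j$ for $1\le j<m$ and $p_m=1-\sum_{1\le j<m}p_j$, so that $p_m\in[2/3,1]$. Write also $p_0=\delta$. For $1\le j\le m$ we have $2p_{j-1}\le p_j\le4a_j$. Choose the rates
$$\eta_j=\frac{2^{-j}\,p_{j-1}^{3/2}\,p_j^{1/2}}{225B^2},\qquad j=1,\dots,m.$$
Each rate is at least twice the preceding one.

Since $a_j^{1/2}a_{j-1}^{-3/2}=8\cdot4^{-j}\Lambda/\delta$, the lag is
$$225B^2\sum_{j=1}^m2^jp_j^{1/2}p_{j-1}^{-3/2}\le225B^2\cdot\frac{16\Lambda}\delta\sum_{j\ge1}2^{-j}=3600\,B^2\delta^{-3^k/(3^k-1)}.$$

It remains to bound $J(\nu)$. Set $\eta_0=0$, and note that $\gamma W\le1/(\delta+1-g)$. On $[\eta_{j-1},\eta_j]$, keep only the terms $j-1$ and $j$ of $1-g=\sum_lp_l\omega^2/(\eta_l^2+\omega^2)$, with $\delta$ serving as the term of index 0. This gives
$$\gamma W(\omega)\le\frac2{p_{j-1}+p_j\omega^2/\eta_j^2}.$$
For $j=m$ the bound also holds on $[\eta_m,\infty)$, where $\gamma W\le g/(1-g)\le\eta_m^2/\omega^2$. Summing (12) over $j$ yields
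$$BJ(\nu)\le\frac{\sqrt2\,\pi}{15}\sum_{j\ge1}2^{-j/2}<0.72.$$
The rule is safe by Theorem 1. $\square$

## 5 Conclusions and future work

The Euclidean normalization of CQL can be replaced by an $L^1$ bound adapted to the sampling distribution, and this removes the additive bias for tabular and aggregated features. A slow target then becomes necessary in the worst case. Under (I)–(IV), we have determined the required lag for every number of target vectors, up to absolute constants.

The lower bounds concern targets that average the transformed main parameters. They do not apply if $u$ is trained directly on the rewards through $\dot u=\mathsf Tu-u$, which is stable under (II) but no longer copies a main network. Our example uses a number of features of order $(1-\gamma)^{-1/2}$ at the lowest frequency, and a fixed number of features may allow shorter lags. Time-varying rules and Markovian sampling are also not covered.

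## Broader impact

This work is theoretical. It shows that a change of feature scale which improves the limit of an algorithm can also invalidate step sizes that were previously safe.

# Supplementary Material

## A The theorem of Borkar and Meyn

We use Theorems 2.1 and 2.2 of [3] in the following form. Let $y_{t+1}=y_t+\beta_t(F(y_t)+m_{t+1})$ in a finite-dimensional space, with step sizes as in (III). Suppose that:

1. $F$ is Lipschitz, and $F_\infty(y)=\lim_{c\to\infty}F(cy)/c$ exists for every $y$.
2. The origin is globally asymptotically stable for $\dot y=F_\infty(y)$, and $y^*$ is globally asymptotically stable for $\dot y=F(y)$.
3. $(m_t)$ is a martingale difference sequence for the natural filtration $(\mathcal F_t)$, and $\mathbb E[\|m_{t+1}\|^2\mid\mathcal F_t]\le C(1+\|y_t\|^2)$.

Then $y_t\to y^*$ w.p.1.

## B Increments of the target

**Lemma 4.** *Let $\nu$ be a rule with $k$ vectors, and let $\mathsf T$ be a $\gamma$-contraction for a norm $\|\cdot\|$ on $\mathbb R^K$. Let $w$ be bounded and measurable on $(-\infty,t_0]$, let $u(t)=\int w(t-\tau)\nu(d\tau)$, and let $M=\sup_{t\le t_0}\|\mathsf Tu(t)-w(t)\|$. Then $\|u(t)-u(t-\tau)\|\le Mf(\tau)$ for all $t\le t_0$ and $\tau\ge0$, with $f$ as in (6).*

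*Proof.* The function $d(\tau)=\sup_{t\le t_0}\|u(t)-u(t-\tau)\|$ is bounded and Lipschitz. Define $u^j$ by (8). Splitting that integral at $\tau$ gives
$$u^j(t)-u^j(t-\tau)=\int_0^\tau\!\!\int_0^\infty\eta_j^2e^{-\eta_j(\tau_1+\tau_2)}\big[w(t-\tau_1)-w(t-\tau-\tau_2)\big]\,d\tau_2\,d\tau_1.$$
The bracket has norm at most $\gamma d(\tau-\tau_1+\tau_2)+2M$. Define positive linear operators by
$$(\mathsf K_j\psi)(\tau)=\int_0^\tau\!\!\int_0^\infty\eta_j^2e^{-\eta_j(\tau_1+\tau_2)}\psi(\tau-\tau_1+\tau_2)\,d\tau_2\,d\tau_1,\qquad\mathsf K=\sum_jp_j\mathsf K_j.$$
We have shown that
$$d\le\gamma\mathsf Kd+2M\,\mathsf K1.\tag{13}$$

Direct integration shows that $\mathsf K_j$ maps the function $e^{\mathrm i\omega\tau}$ to
$$\frac{\eta_j^2}{\eta_j^2+\omega^2}\big(e^{\mathrm i\omega\tau}-e^{-\eta_j\tau}\big).$$
Taking imaginary parts, $\mathsf K$ multiplies $\sin\omega\tau$ by $g(\omega)$. A standard sine integral also gives
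$$(\mathsf K1)(\tau)=\sum_jp_j(1-e^{-\eta_j\tau})=\frac2\pi\int_0^\infty\frac{\sin\omega\tau}\omega\,g(\omega)\,d\omega.$$
Since $(1-\gamma g)W=g$, it follows that
$$f=\gamma\mathsf Kf+2\,\mathsf K1.\tag{14}$$
Fubini's theorem applies here because $W$ is integrable and $|\sin\omega\tau|/\omega\le\tau$.

The function $W(\omega)/\omega$ is positive and decreasing, so pairing consecutive half-periods of the sine shows that $f\ge0$. Thus $S=\sup_\tau(d(\tau)-Mf(\tau))$ is finite. It is nonnegative because $d(0)=f(0)=0$. From (13), (14) and $\mathsf K1\le1$ we get $S\le\gamma S$, so $S=0$. $\square$

## C Unboundedness of the stochastic iterates

**Lemma 5.** *Let $A_t$ be bounded i.i.d. real square matrices whose mean $A$ has an eigenvalue with positive real part. Assume (III), and that $\beta_t\|A_t\|_2<1$ for all $t$. For Lebesgue-almost every $y_0$, the sequence $y_{t+1}=(I+\beta_tA_t)y_t$ is unbounded w.p.1.*

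*Proof.* By martingale convergence, $N_t=\sum_{l\ge t}\beta_l(A_l-A)$ exists and tends to zero w.p.1. Fix such a sample path and put $\tilde y_t=(I+N_t)y_t$. For large $t$,
$$\tilde y_{t+1}=\tilde y_t+\beta_t(A+N_{t+1}A_t)(I+N_t)^{-1}\tilde y_t=\tilde y_t+\beta_t(A+o(1))\tilde y_t,$$
where the $o(1)$ term does not depend on $y_0$.

Choose $c>0$ so that $A-cI$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solve Lyapunov's equation on its stable and unstable subspaces, with opposite signs. This gives a symmetric matrix $P$ such that $(A-cI)^TP+P(A-cI)$ is positive definite and $V(y)=y^TPy$ is positive for some $y$. Expanding $V(\tilde y_{t+1})$, we find a time $t_0$, independent of $y_0$, such that $I+N_{t_0}$ is invertible and
$$V(\tilde y_{t+1})\ge(1+2c\beta_t)V(\tilde y_t)\qquad\text{for all }t\ge t_0.$$

The map $y_0\mapsto\tilde y_{t_0}$ is invertible, so some $y_0$ has $V(\tilde y_{t_0})>0$. Its iterates are unbounded because $\sum_t\beta_t=\infty$. On this sample path, the initializations with bounded iterates therefore form a proper linear subspace, which has Lebesgue measure zero. Fubini's theorem completes the proof. $\square$
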